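# Rejecting a structural univariate latent variable without assuming linearity

Claude

*Autonomous unpublished manuscript*

**Summary**. A latent factor model is structural if its indicators are independent of other variables given the latent variable. Existing tests of this hypothesis assume that the indicators are linear in the latent. We ask what a violation of the tested constraints rules out if the indicators need only be conditionally independent and stochastically increasing in some univariate latent. We consider $d$ indicators that follow a normal one-factor model within each level of a discrete variable, which may affect them directly. If the direct effects are small, the distribution is exactly that of a monotone structural model, and so is every sufficiently small, smooth, compactly supported perturbation of it. The monotone structural hypothesis thus implies no equality constraints on moments, even for continuous indicators. We also find the order of the largest direct effects that can be explained in this way. For large $d$, a fixed number of levels, and reliabilities bounded away from 0 and 1, it is $1/(d\sqrt{\log d})$.

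## 1. Introduction

The use of a scale in causal research usually presumes that one latent variable carries all of the relations between the indicators and other variables. VanderWeele and Vansteelandt (2022) called this the *structural* interpretation of a factor model. They showed that, when the indicators are linear in the latent, the differences in their means across levels of any other variable must be proportional to the loadings. They tested this constraint for the Satisfaction with Life Scale, rejected it, and concluded that no causally efficacious univariate latent underlies the scale. Xu et al. (2026) give tests for several factors and for continuous external variables, again within a linear factor model.

The conclusion that there is no such latent variable makes no reference to linearity, and few substantive theories would insist on it. Suppose then that the linear one-factor model fits perfectly and that the constraint fails. Could some *other* univariate latent variable be structural for the same data?

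Some restriction is needed, since an unrestricted latent can encode the whole observation (Suppes and Zanotti, 1981). The standard restriction is that the indicators be conditionally independent and stochastically increasing in the latent. This monotone model is known to imply inequalities (Holland and Rosenbaum, 1986), and has been characterized for infinite sequences of indicators (Ellis and Junker, 1997). With finitely many binary indicators its response curves are not identified, although the ambiguity vanishes as their number $d$ grows (Douglas, 2001; Williams, 2019; He, 2023). Those arguments use concentration of the sum score, which locates the latent to within roughly $d^{-1/2}$. With continuous indicators one might expect no ambiguity at all, since three of them identify the latent model under injectivity and normalization conditions (Hu and Schennach, 2008).

In this paper we show that monotonicity cannot take the place of those conditions. Starting from a normal one-factor model with small direct effects of a discrete variable, we construct a monotone structural latent that reproduces the joint distribution exactly. The construction also absorbs arbitrary small, smooth, local changes in the density. We then prove a converse. For large $d$ and reliabilities bounded away from 0 and 1, the two results place the boundary at direct effects of order $1/(d\sqrt{\log d})$. We are not aware of earlier versions of either the exact representation or this boundary. Proofs are given in the Appendix.

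## 2. Monotone Latent Factor Models and Equality Constraints

Let $X=(X_1,\dots,X_d)$ be the indicators, and let $Z$ be a treatment, outcome or other variable with levels $1,\dots,p$, each of positive probability. We take $d,p\ge2$. We call the distribution of $(X,Z)$ *monotone structural* if there is a random variable $\theta$, with values in a subset of the real line, such that

1. $X_1,\dots,X_d$ and $Z$ are mutually independent given $\theta$; and
2. $P(X_i>x\mid\theta)$ is non-decreasing in $\theta$ for every $i$ and $x$.

As in the linear theory, the relation between $\theta$ and $Z$ is left unrestricted.

We will ask when this holds for data generated by the normal factor model with direct effects. In that model, conditional on $Z=z$,

$$X_i=\mu_{iz}+\lambda_i\eta+\varepsilon_i,\qquad \eta\sim N(0,1),\quad \varepsilon_i\sim N(0,\sigma_i^2),\tag{1}$$

where $\eta,\varepsilon_1,\dots,\varepsilon_d$ are independent and $\lambda_i,\sigma_i>0$. Define the scaled effects and their largest discrepancy by

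$$\delta_{iz}=(\mu_{iz}-\mu_{i1})/\lambda_i,\qquad \Delta=\max_{i,j,z}|\delta_{iz}-\delta_{jz}|.$$

The constraint of VanderWeele and Vansteelandt is that $\Delta=0$. Let $s$ be the standard deviation of $\eta$ given $(X,Z)$, and define $h$ as follows:

$$s=\Big(1+\sum_i\lambda_i^2/\sigma_i^2\Big)^{-1/2},\qquad h=\frac{s}{2\sqrt{d\log(dp/s)}}.\tag{2}$$

*Theorem 1*. Suppose that model (1) holds with $\Delta\le h/(2p)$.

(a) The distribution of $(X,Z)$ is monotone structural.

(b) For each compact $\mathcal K\subset\mathbb R^d$ there is an $\epsilon>0$ with the following property. A distribution is monotone structural if its density differs from that of (1) only for $x\in\mathcal K$, by a function whose derivatives in $x$ of orders $0,\dots,(d+1)^2+1$ are continuous and bounded by $\epsilon$.

In both cases $\theta$ can be chosen so that every indicator has a monotone likelihood ratio in $\theta$, and $|E(X_i\mid\theta)-\mu_{i1}-\lambda_i\theta|\le\lambda_ih/p$.

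The result is easiest to interpret when $Z$ is a randomized treatment that shifts one indicator and leaves the joint distribution of the others unchanged. Under linearity this would refute the structural interpretation, however small the shift. By Theorem 1, a small shift is reproduced exactly by a model in which treatment acts only on a univariate latent, and in which all response curves are nearly linear. No valid test of the monotone structural hypothesis has power above its level against such a shift, at any sample size.

The idea of the proof is to confine the latent variable, within each level of $Z$, to a periodic union of short intervals. The intervals belonging to different levels are interleaved, and the gaps between them leave room to shift individual indicators without disturbing the ordering. Introducing gaps multiplies the density of $X$ by a periodic function of a weighted sum of the indicators. Each harmonic of that function is a product of functions of single indicators, and can be cancelled by inserting further latent classes. These create smaller errors, which are cancelled in turn. The scheme of successive oscillatory corrections is in the spirit of Nash (1954).

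*Corollary 1*. Let $F_1,\dots,F_k$ be continuous functions of $(x,z)$ of at most polynomial growth, no non-trivial linear combination of which is constant. The vectors $(EF_1,\dots,EF_k)$ attained by monotone structural distributions include a neighborhood of the vector attained by any model (1) with $\Delta\le h/(2p)$.

Thus no non-trivial polynomial equation in moments follows from the monotone structural hypothesis. This covers the proportionality constraint, its rank-one version for unknown loadings, and the tetrad constraints.

In the construction for Theorem 1, $Z$ is determined by the fine position of $\theta$. For an outcome such as death, one might instead require that risk be monotone in the latent. The phenomenon persists under that requirement.

*Corollary 2*. Let $X$ follow a normal one-factor model with positive loadings and error variances. Let $r_0(x)=E\{\Phi(a+b\eta)\mid X=x\}$, where $b>0$ and $\Phi$ is the standard normal distribution function. Let $g$ be any smooth function of compact support, and let $Y$ be binary with $P(Y=1\mid X=x)=r_0(x)+\epsilon g(x)$. For all sufficiently small $|\epsilon|$, the distribution of $(X,Y)$ is monotone structural, with $P(Y=1\mid\theta)$ non-decreasing in $\theta$.

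## 3. The Size of Direct Effects Needed for Rejection

Although the proportionality constraint does not hold exactly without linearity, an approximate version survives. We give it in Section 3.1, and show in Section 3.2 that its order cannot be improved.

### 3.1 An inequality that does not assume linearity of the latent model

*Theorem 2*. Suppose that $(X,Z)$ is monotone structural. Suppose also that the distribution of $X$ given $Z=1$ is that of model (1), with the same intercept, loading $\lambda$ and error variance $\sigma^2$ for all indicators. Then for all $i,j,x$ and $z$,

$$|P(X_i>x\mid Z=z)-P(X_j>x\mid Z=z)|\le\frac{C}{d\sqrt{\log d}},$$

where $C$ depends only on $\lambda/\sigma$.

Normality is assumed only of the observed distribution at one level of $Z$. The other levels and the monotone latent model are otherwise arbitrary. Unequal loadings and variances can be accommodated by rescaling the indicators and adding independent noise, which preserves the monotone structural property.

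### 3.2 The order of the threshold

*Theorem 3*. Fix $p\ge2$ and $\rho\ge1$. There are positive constants $c,C,d_0$, depending only on $p$ and $\rho$, such that the following holds for model (1) whenever $d\ge d_0$ and $1/\rho\le\lambda_i/\sigma_i\le\rho$ for all $i$. The distribution of $(X,Z)$

(a) is monotone structural if $\Delta\le c/(d\sqrt{\log d})$;

(b) is not monotone structural if $\Delta\ge C/(d\sqrt{\log d})$.

The threshold is much smaller than the error $d^{-1/2}$ with which an individual's latent value can be estimated. Its form can be understood from either side. A normal indicator gives an unbiased estimate of an oscillation of frequency $t$ in $\eta$, at a cost exponential in $t^2$. The proof of Theorem 2 can afford $t$ of order $\sqrt{\log d}$, and multiplies together a fixed fraction of the indicators to reach frequency $d\sqrt{\log d}$. In the other direction, gaps of width $h$ disturb the density by about $\exp(-2\pi^2s^2/h^2)$, where $s^2$ is of order $1/d$. The proof of Theorem 1 cancels this with products of $d$ corrections, each polynomially small in $d$. It therefore needs $1/(dh^2)$ to be of order $d\log d$.

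## 4. Example: A Five-Item Scale

We have not optimized the constants above. With five standardized indicators, loadings of 0.8 and a binary $Z$, Theorem 1 gives an exact representation for $\Delta$ up to just under 0.01. At realistic sample sizes, however, the elementary first step of the construction already accounts for much larger effects.

*Proposition 1*. Let $p=2$ in model (1). Let $h>0$ be any number such that $\Delta\le h$ and $q=\exp(-2\pi^2s^2/h^2)<1/3$. Any test of the monotone structural hypothesis with level $\alpha$, based on $N$ independent observations, has power against (1) at most

$$\alpha+\tfrac12\Big[\big\{1+4q^2/(1-3q)^2\big\}^N-1\Big]^{1/2}.$$

Take $d=5$, $\lambda_i=0.8$, $\sigma_i=0.6$ and $N=12{,}135$, the size of the main analysis in VanderWeele and Vansteelandt (2022). Suppose that a treatment given to half the sample raises one indicator by 0.4 standard deviations and affects no other. Then $\Delta=0.5$. With known loadings, the scaled effects on that indicator and on any other differ by about 26 standard errors, so the linear constraint would be rejected overwhelmingly.

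Yet with $h=0.5$ we have $s^2=9/89$ and $q=3.41\times10^{-4}$. No 5% test of the monotone structural hypothesis then has power above 9%. The loadings here are hypothetical, and the calculation is not a reanalysis of the life satisfaction data.

## 5. Implications and Conclusions

First, rejecting the proportionality constraint is evidence against a *linear* structural latent. To conclude that no univariate latent is structural, one needs either a restriction on the response curves or evidence about the magnitude of the violation. A small p-value supplies neither. Confirming that the linear model fits does not help, because in Theorem 1(a) it fits exactly within every level of $Z$.

Second, the latent variables constructed here need not be scientifically plausible. Their distributions have gaps and atoms, and their response curves, though uniformly close to linear, have fine steps. An investigator may reasonably exclude them. But the exclusion is an assumption, since the observed distribution is the same either way.

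Third, longer scales reduce the dependence on that assumption. In the setting of Theorem 3, the effects that a monotone latent can absorb shrink slightly faster than $1/d$.

Our results concern normal factor models and discrete $Z$. The representations in Section 2 carry over to increasing transformations and ordinal coarsenings of the indicators, but Theorem 2 uses their continuous values. That theorem is a statement about distributions, and we have not turned it into a finite-sample test. The exact threshold for small $d$ also remains open.

## Appendix

*Notation for Theorem 1.* Replace $X_i$ by $(X_i-\mu_{i1})/\lambda_i$. Let $\kappa_i=\lambda_i^2/\sigma_i^2$, and let $\phi$ and $\phi_i$ be the $N(0,1)$ and $N(0,1/\kappa_i)$ densities. Let $f_0(x)=\int\phi(\theta)\prod_i\phi_i(x_i-\theta)\,d\theta$ be the density of $X$ given $Z=1$, and put $y_i=\kappa_ix_i$. Given $X=x$ and $Z=1$, $\eta$ is normal with mean $s^2\sum_iy_i$ and variance $s^2$. Poisson summation therefore gives, for any $h>0$,

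$$h\sum_{k\in\mathbb Z}\phi(\theta+kh)\prod_i\phi_i(x_i-\theta-kh)=f_0(x)\,\Theta(y,\theta),\tag{3}$$

$$\Theta(y,\theta)=1+2\sum_{m\ge1}q^{m^2}\,\mathrm{Re}\Big(e^{-2\pi\mathrm im\theta/h}\prod_ie^{\mathrm im\omega y_i}\Big),$$

where $q=\exp(-2\pi^2s^2/h^2)$ and $\omega=2\pi s^2/h$.

Put $\gamma=1/(d+1)$. A *term* is a function $\tau(y)=\mathrm{Re}\{c\prod_iu_i(y_i)\}$, where $c\in\mathbb C$ and the $u_i$ are continuously differentiable complex functions with $|u_i|\le1$ and $|u_i'|\le L$. Its *cost* is $|c|^\gamma(1+L)$. A term of cost at most 1 is bounded in absolute value by its cost.

Now take $h$ from (2), and set

$$J=4d^2,\qquad T=16d^4,\qquad B=16JT,\qquad H=\frac h{2p},\qquad R=\sum_{m\ge1}m(2+m\omega)q^{\gamma m^2}.$$

With $Q=dp/s\ge4$ we have $1\le1/h\le Q^2$, $\omega\le Q^4$, and $q^\gamma=Q^{-8\pi^2d/(d+1)}\le Q^{-52}$. Hence $R\le2(2+\omega)q^\gamma\le Q^{-47}$. Also $32pJB/h=2^{17}pd^8/h\le Q^{19}$. Thus $R\le h/(32pJB)$, which implies

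$$2R\le H/(4B),\qquad (2+4JB/h)R\le1/2.\tag{4}$$

The first lemma is a standard type of positive quadrature result; see Wilson (1970).

*Lemma 1*. Suppose that every point of an interval $I$ is within $|I|/T$ of a finite set $S\subset I$. Then some probability measure on $S$ has the same moments of degree at most $d$ as the uniform distribution on $I$.

*Proof.* Take $I=[0,1]$. By Farkas' lemma it suffices to show that $\int P\ge0$ for every polynomial $P$ of degree at most $d$ that is non-negative on $S$. Normalize so that $\max_I|P|=1$. Markov's polynomial inequality gives $|P'|\le2d^2$ on $I$. It follows that $P\ge-1/(8d^2)$ and $\int|P|\ge1/(4d^2)$. Hence $\int P\ge\int|P|-2/(8d^2)\ge0$. ∎

*Lemma 2*. Let $\tau$ be a term of cost $\chi$, where $0<\chi\le1/(8d)$, and let $w\ge\chi$. Then

$$w+\tau=\sum_{j=1}^Jb_jV_j,\qquad V_j(y)=\prod_iv_{ij}(y_i),$$

where $0\le b_j\le w$, $\sum_jb_j\le2w$, and the $v_{ij}$ are real functions with $|v_{ij}-1|\le4\chi$ and $|v_{ij}'|\le4\chi$.

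*Proof.* Let $a=4|c|^\gamma$, $\zeta=e^{2\pi\mathrm i/(2d+1)}$ and $e_{ir}=a\,\mathrm{Re}(\zeta^ru_i)$. The product $W_r=\prod_i(1+e_{ir})$ is a Laurent polynomial in $\zeta^r$ with exponents $-d,\dots,d$ and leading coefficient $(a/2)^d\prod_iu_i$. Extracting that coefficient gives

$$\tau=\sum_{r=0}^{2d}\beta_rW_r,\qquad \beta_r=\frac{(2/a)^d\,\mathrm{Re}(c\zeta^{-dr})}{2d+1},\qquad \sum_r|\beta_r|\le2^{-d}|c|^\gamma.$$

Whenever $\beta_r<0$, substitute the telescoping identity

$$-W_r=\sum_{k=1}^d2^{d-k}(1-e_{kr})\prod_{i<k}(1+e_{ir})-2^d.$$

This writes $\tau$ as a non-negative combination of at most $d(2d+1)$ products of the required form, minus a constant. That constant and the sum of the coefficients are each at most $|c|^\gamma\le w$. Adding $w$ leaves a non-negative multiple of the product 1. Pad with zero coefficients to obtain $J$ products. ∎

*Lemma 3*. Let $A$ be a half-open interval of length $H$, and let $f$ be a countable sum of terms of total cost at most $H/(4B)$. There exist a Borel set $A'\subset A$, a finite measure $\nu$ on $A'$, and functions $v_i(\cdot,\theta)$ with values in $[1/2,3/2]$, equal to 1 for all but countably many $\theta$, such that

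$$\int\Theta(y,\theta)\prod_iv_i(y_i,\theta)\,\nu(d\theta)=1+f(y).\tag{5}$$

Moreover, for every $i$ and $y_i$, the function $\theta\mapsto\theta+\partial_{y_i}\log v_i(y_i,\theta)$ is non-decreasing on $A'$, with values in the closure of $A$.

*Proof.* Start with $\nu$ the uniform probability on $A$ and all $v_i=1$. By the expansion of $\Theta$, the left side of (5) is 1 plus a sum of terms of total cost at most $2R$. By (4), the right side minus the left side is then a sum of terms of total cost at most $H/(2B)$. Call these terms generation 0.

We first show how to add a single term $\tau$ of cost $\chi\in(0,H/B]$ to the left side, up to a smaller error. Take a half-open interval $I\subset A$ of length $B\chi$ on which nothing has yet been changed. Its mass is $w=B\chi/H$, so $\chi\le w\le1$. Apply Lemma 2 to $w+\tau$.

Divide $I$ into $JT$ cells of length $16\chi$. Let $S_j$ be the set of midpoints of the cells whose index is $j$ modulo $J$, and let $\nu_j$ be the probability measure on $S_j$ given by Lemma 1. Replace $\nu$ on $I$ by $\sum_jb_j\nu_j$, and set $v_i(\cdot,\theta)=v_{ij}$ for $\theta\in S_j$. Since $|(\log v_{ij})'|\le8\chi$, the quantity $\theta+\partial_{y_i}\log v_i$ stays in the closed cell centered at $\theta$.

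Let $G$ and $G_j$ be the averages of $\Theta(y,\cdot)$ under the uniform distribution on $I$ and under $\nu_j$. The left side of (5) changes by

$$\sum_jb_jV_jG_j-wG=\tau+\tau(G-1)+\sum_jb_jV_j(G_j-G).$$

Multiplying $\tau$ by the $m$th harmonic of $G-1$ gives two terms, each with coefficient at most $|c|q^{m^2}$ in modulus and derivative bound $L+m\omega$. Thus $\tau(G-1)$ is a sum of terms of total cost at most $2R\chi$.

Next, expand $e^{-2\pi\mathrm im\theta/h}$ to degree $d$ about the midpoint of $I$. Because the moments match, the $m$th harmonic of $G_j-G$ has coefficient at most

$$4q^{m^2}(\pi mB\chi/h)^{d+1}/(d+1)!$$

in modulus. Divide each factor of $V_j$ by $1+4\chi$, and use $(1+4\chi)^d\le e^{1/2}$ and $b_j\le1$. The product of this harmonic with $b_jV_j$ is then a term with derivative bound $1+m\omega$ and cost at most $4q^{\gamma m^2}(mB\chi/h)(2+m\omega)$. Summing over $j$ and $m$ gives cost at most $4JBR\chi/h$.

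By (4), the change is therefore $\tau$ minus a sum of terms of total cost at most $\chi/2$. Call these terms the children of $\tau$.

Apply this step to every term of generation 0, then to all their children, and so on. Generation $n$ has total cost at most $2^{-n-1}H/B$. Its intervals can therefore be placed consecutively in a block of $A$ of length $2^{-n-1}H$, reserved for it in advance.

Each replacement at most doubles the mass of its interval. The final measure is thus finite, and since the integrands are uniformly bounded, all the series converge absolutely. After generation $n$ has been treated, the error in (5) is the sum of generation $n+1$, which tends uniformly to zero. This proves (5).

Let $A'$ consist of the unchanged points and all the cell midpoints. The cells have disjoint interiors and contain no unchanged points, which gives the monotonicity assertion. ∎

*Proof of Theorem 1.* The joint density of $(X,Z)$ can be written as $P(Z=z)f_0(x-\delta_z)(1+f_z)$, where $P(Z=z)$ refers to model (1), $\delta_z=(\delta_{1z},\dots,\delta_{dz})$, and $f_z$ is evaluated at $y_i=\kappa_i(x_i-\delta_{iz})$. In case (a), $f_z=0$.

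In case (b), $f_z$ has support in a fixed compact set and derivatives up to order $r=(d+1)^2+1$ that are $O(\epsilon)$. Expand it in a Fourier series on a larger cube, and multiply by a product of smooth one-dimensional cutoffs that equals 1 on that compact set and vanishes outside the cube. This gives terms indexed by $k\in\mathbb Z^d$, with $|c_k|=O\{\epsilon(1+|k|)^{-r}\}$ and $L_k=O(1+|k|)$. Since $r\gamma>d+1$, their total cost is $O(\epsilon^\gamma)$. For small $\epsilon$ it is at most $H/(4B)$.

Choose $\bar\delta_z$ with $|\delta_{iz}-\bar\delta_z|\le\Delta/2\le h/(4p)$ for all $i$. Choose $A_z$ so that $A_z+\bar\delta_z$ has length $H$ and center $zh/p$, and apply Lemma 3 to $f_z$ and $A_z$. By (3) and (5), the density at level $z$ is a mixture, over $\theta\in A_z'$ and $k\in\mathbb Z$, of product densities with factors

$$\ell_i(x_i)\propto\phi_i(x_i-\delta_{iz}-\theta-kh)\,v_i\{\kappa_i(x_i-\delta_{iz}),\theta\}.$$

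The normalizing constants are absorbed into the mixing measure. Give this component the latent value $\vartheta=\theta+\bar\delta_z+kh$. Different levels use disjoint sets of latent values, so $Z$ is a function of $\vartheta$ and the required conditional independence holds.

It remains to check monotonicity. Consider

$$c_i(x_i,\vartheta)=x_i+\kappa_i^{-1}(\log \ell_i)'(x_i)=\delta_{iz}+kh+\theta+\partial_{y_i}\log v_i.$$

For fixed $(z,k)$, Lemma 3 shows that this is non-decreasing in $\vartheta$. Both $c_i$ and $\vartheta$ lie in the closed interval of length $h/p$ centered at $zh/p+kh$, and these intervals have disjoint interiors. Thus $c_i(x_i,\vartheta)$ is non-decreasing in $\vartheta$ throughout. This is the monotone likelihood ratio property, which implies stochastic monotonicity.

Finally, $\int \ell_i'=0$ gives $E(X_i\mid\vartheta)=E\{c_i(X_i,\vartheta)\mid\vartheta\}$, and this is within $h/p$ of $\vartheta$. ∎

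*Proof of Corollary 1.* Consider smooth compactly supported functions $g(x,z)$ with $\sum_z\int g\,dx=0$. The linear map $g\mapsto(\sum_z\int F_jg\,dx)_{j\le k}$ is onto $\mathbb R^k$, since otherwise a non-trivial combination of the $F_j$ would be constant. Restrict it to a $k$-dimensional subspace on which it is bijective. Adding any sufficiently small element of that subspace to the density of (1) gives a density to which Theorem 1(b) applies. ∎

*Proof of Corollary 2.* Introduce $X_{d+1}=a+b\eta+\varepsilon_{d+1}$ with a standard normal error, and put $Y=I(X_{d+1}>0)$. Let $k$ be a smooth odd function of compact support with $\int_0^\infty k=1$. Add $\epsilon f_X(x)g(x)k(x_{d+1})$ to the joint density, where $f_X$ is the density of $X$. This preserves $f_X$ and adds $\epsilon g(x)$ to the risk. Apply Theorem 1(b) to the $d+1$ indicators, with $Z$ an independent coin toss. Then $Y$ is an increasing function of the last indicator, and the result follows. ∎

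For Theorem 2 we need to compare sampling with and without replacement.

*Lemma 4*. Let $f_1,\dots,f_r$ be complex functions on a set of $m\ge2r$ points, with means $\bar f_k$. Suppose that $|\bar f_k|\le A_k$ and $|f_k-\bar f_k|\le D_k$, where $A_k>0$, and that $U=\sum_kD_k/A_k\le\sqrt m$. If $j_1,\dots,j_r$ are sampled uniformly without replacement, then for an absolute constant $C$,

$$\Big|E\prod_kf_k(j_k)-\prod_k\bar f_k\Big|\le C\,\frac{U^2}{m}\prod_kA_k.$$

*Proof.* First consider $l\le m/2$ functions of mean zero. The indicator that $j_1,\dots,j_l$ are distinct equals the determinant of the matrix with entries $I(j_a=j_b)$. Expand the determinant over permutations, and sum $\prod_kf_k(j_k)$ against it over all indices. Permutations with a fixed point contribute zero. Any other contributes at most $m^{\text{cycles}}\prod_kD_k$ in modulus.

The sum of $m^{\text{cycles}}$ over permutations without fixed points has exponential generating function $\{e^{-u}/(1-u)\}^m$, which is at most $e^{mu^2}$ for $0<u\le1/2$. Taking $u=\sqrt{l/(2m)}$ bounds this sum by $l!\,(2em/l)^{l/2}$. There are at least $(m/2)^l$ distinct tuples, so

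$$\Big|E\prod_kf_k(j_k)\Big|\le l!\,\{8e/(ml)\}^{l/2}\prod_kD_k.$$

In general, write $f_k=\bar f_k+(f_k-\bar f_k)$ and expand the product. Terms with exactly one centered factor vanish. The $l$th elementary symmetric function of the $D_k/A_k$ is at most $U^l/l!$. The error is therefore at most $\prod_kA_k\sum_{l\ge2}\{8eU^2/(ml)\}^{l/2}$, which gives the result. ∎

*Proof of Theorem 2.* Rescale so that, given $Z=1$, the indicators are distributed as $\eta+\varepsilon_j$, with standard normal errors and $\eta$ normal of variance $\lambda^2/\sigma^2$. For the monotone latent $\theta$, let

$$D=\sup_{i,j,x,\theta}|P(X_i>x\mid\theta)-P(X_j>x\mid\theta)|.$$

It suffices to show that $D\le C/(d\sqrt{\log d})$. We may assume that $D>0$ and, since $D\le1$, that $d$ is large. The positive constants $c$ and $C$ below depend only on $\lambda/\sigma$.

*Step 1: locating the discrepancy.* Choose $i,i',x_0,\theta_0$ such that $p_i(\theta_0)-p_{i'}(\theta_0)\ge0.8D$, where $p_j(\theta)=P(X_j>x_0\mid\theta)$. Set aside a third indicator $l$. Let $\bar p$ be the average of $p_j$ over the remaining $m=d-3$ indicators. Either $p_i-\bar p$ or $\bar p-p_{i'}$ is at least $0.4D$ at $\theta_0$. We treat the first case, the second being symmetric.

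Put $w=p_i-\bar p$ and $u=\bar p(\theta_0)+0.1D$, so that $0<u<1$. If $|\bar p(\theta)-u|<0.1D$, then $\theta>\theta_0$, and monotonicity of $p_i$ gives $w(\theta)\ge0.2D$. Since $|w|\le D$ everywhere,

$$w\ge0.2D-120(\bar p-u)^2/D\quad\text{for all }\theta.\tag{6}$$

Now reweight the population $Z=1$ by $e^{bX_l}$ and discard $X_l$. In the monotone model this changes only the distribution of $\theta$. In the normal model it shifts the mean of $\eta$ by $b\lambda^2/\sigma^2$. By choosing $b$ and subtracting a common constant from the indicators and from $x_0$, we may assume that $\eta$ has mean zero and that $\Phi(-x_0)=u$. All expectations below refer to this population. Products of bounded functions of distinct indicators have the same expectation in the two models.

*Step 2: the test functions.* Let $K\ge2$ be a constant, to be chosen later. Put $t_n=\{1+(\log n)/20\}^{1/2}$. Let $n$ be the least positive integer with $nt_nD\ge K$, and write $t=t_n$. Then $K\le ntD\le3K$. We will derive a contradiction from $n\le m/16$. This proves the theorem, because $n>m/16$ implies $D\le3K/(nt)\le CK/(d\sqrt{\log d})$.

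Define $g(x)=\sqrt2\exp(t^2+2\mathrm itx-x^2/2)$. Its supremum and total variation are at most $M=10te^{t^2}$, and

$$\Psi(\eta):=E\{g(X_j)\mid\eta\}=\exp(\mathrm it\eta-\eta^2/4).$$

Let $\psi(\theta)$ be the average of $E\{g(X_j)\mid\theta\}$ over the $m$ indicators. Integration by parts shows that each of these conditional means is within $MD$ of $\psi$.

Let $\xi(\theta)$ be the corresponding average, and $\Xi(\eta)$ the conditional mean in the normal model, for the real function

$$I(x>x_0)-u-\alpha\,\mathrm{Im}\,g(x)-\beta\{1-\mathrm{Re}\,g(x)\},\qquad\alpha=\frac{\phi(x_0)}t,\quad\beta=\frac{\phi'(-x_0)}{t^2+1/2}.$$

This function has total variation at most $2M$, and $|\xi|\le CM$. The coefficients are chosen so that $\Xi$ and its first two derivatives vanish at zero. As $|\Xi'''|\le Ct^2$ and $|\alpha|+|\beta|\le1/t$, we have

$$|\Xi(\eta)|\le Ct^2|\eta|^3,\qquad|\bar p-u|\le|\xi|+|1-\psi|/t.\tag{7}$$

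For complex $\zeta$, define the Jackson-type kernels

$$F(\zeta)=|\zeta|^{2n}\Big|\frac{1+\zeta+\dots+\zeta^{n-1}}n\Big|^4,\qquad F_2(\zeta)=n^2|1-\zeta|^2F(\zeta).$$

Both are combinations of monomials $\zeta^a\bar\zeta^b$ with $n\le a,b\le3n$. The coefficients of $F$ are non-negative and sum to 1. The absolute values of the coefficients of $F_2$ sum to at most 4. We claim that

$$EF(\Psi)\ge c/(nt),\qquad EF_2(\Psi)\le C/(nt).\tag{8}$$

For the first bound, every monomial has real part at least $0.9$ when $|\eta|\le1/(10nt)$. For the second, use

$$F_2(\Psi)\le4e^{-n\eta^2/2}\min\{1,4/(n|1-\Psi|)^2\}.$$

When $|\eta|\le1/t$ we have $|1-\Psi|\ge t|\eta|/2$, and this region contributes at most $C/(nt)$. Outside it, $F_2(\Psi)\le4e^{-n/(2t^2)}\le C/(nt)$.

*Step 3: transferring moments.* At each $\theta$ we apply Lemma 4 to at most $6n+2\le m/2$ factors. For the factors arising from $g$ or $\bar g$ we take $A_k=\Lambda:=\max(|\psi|,1/2)$. We also allow either two factors with mean $\xi$, taking $A_k=|\xi|+D$, or one factor $j\mapsto p_i-p_j$ with mean $w$, taking $A_k=D$.

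In every case $U\le CKM$. The relative error in Lemma 4 is thus at most $\epsilon:=CK^2M^2/m$. Since $M^2t\sqrt n\le Cn^{2/3}$ and $n\le m$,

$$\epsilon t\sqrt n\le CK^2m^{-1/3}.\tag{9}$$

For fixed $K$ and large $m$, the lemma therefore applies and $\epsilon\le1/4$.

Take expectations over $\theta$, and use the equality of the two models on products over distinct indicators. For $n\le a,b\le3n$ this gives

$$\begin{aligned}
|E\psi^a\bar\psi^b-E\Psi^a\bar\Psi^b|&\le\epsilon\,E\Lambda^{a+b},\\
|Ew\psi^a\bar\psi^b|&\le\epsilon D\,E\Lambda^{a+b},\\
E\xi^2|\psi|^{2a}&\le E\Xi^2|\Psi|^{2a}+\epsilon\,E(|\xi|+D)^2\Lambda^{2a}.
\end{aligned}\tag{10}$$

The second line uses exchangeability of the indicators in the normal model.

We have $\Lambda^{2a}\le|\psi|^{2a}+4^{-n}$ and $E|\Psi|^{2a}\le Cn^{-1/2}$. The first line of (10), with $a=b$, therefore gives $E\Lambda^{2a}\le Cn^{-1/2}$. Similarly, (7) and the third line give

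$$E\xi^2\Lambda^{2a}\le Ct^4n^{-7/2}+CM^24^{-n}+C\epsilon D^2n^{-1/2}\le C(nt)^{-3}+C\epsilon D^2n^{-1/2}.$$

Every monomial under consideration, and hence $F(\psi)$ itself, is bounded in modulus by $\Lambda^{2n}+\Lambda^{6n}$. Combining these bounds with (8) and (10), we obtain

$$\begin{aligned}
EF(\psi)&\ge c/(nt)-C\epsilon n^{-1/2},&\qquad EF_2(\psi)&\le C/(nt)+C\epsilon n^{-1/2},\\
|EwF(\psi)|&\le C\epsilon Dn^{-1/2},&E\xi^2F(\psi)&\le C(nt)^{-3}+C\epsilon D^2n^{-1/2}.
\end{aligned}$$

*Step 4: the contradiction.* Multiply (6) by $F(\psi)\ge0$ and use (7):

$$EwF(\psi)\ge0.2D\,EF(\psi)-\frac{240}D\Big\{E\xi^2F(\psi)+\frac{EF_2(\psi)}{(nt)^2}\Big\}.$$

Multiply by $nt/D$, insert the bounds of Step 3, and use $ntD\ge K$. This yields

$$c\le C/K^2+C\epsilon t\sqrt n,$$

where $c$ and $C$ do not depend on $K$. Choose $K$ so that $C/K^2<c/2$. By (9), the inequality then fails for all large $m$. ∎

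*Proof of Theorem 3.* We have $s\ge(1+d\rho^2)^{-1/2}$, and $h$ in (2) is increasing in $s$. Hence $h/(2p)\ge c/(d\sqrt{\log d})$, and part (a) follows from Theorem 1.

For part (b), suppose that the distribution is monotone structural. Replace $X_i$ by $(X_i-\mu_{i1})/\lambda_i$ plus independent normal noise of variance $\rho^2-\sigma_i^2/\lambda_i^2$. Conditional independence and stochastic monotonicity are preserved, and Theorem 2 now applies. At level $z$ the new indicators have marginal distributions $N(\delta_{iz},1+\rho^2)$. Taking $x$ midway between two of their means gives

$$2\Phi\Big(\frac{\Delta}{2\sqrt{1+\rho^2}}\Big)-1\le\frac C{d\sqrt{\log d}}.$$

For large $d$ this forces $\Delta<C'/(d\sqrt{\log d})$, with $C'$ depending only on $\rho$. ∎

*Proof of Proposition 1.* Use the rescaled indicators, and let $\delta_*=\min_i\delta_{i2}$. Restrict $\eta$ to $h\mathbb Z$ when $Z=1$, and to $h\mathbb Z-\delta_*$ when $Z=2$, with probabilities proportional to $\phi$.

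In class $k$ of the first group, all indicators have mean $kh$. In class $k$ of the second, their means lie in $[kh,(k+1)h]$. The errors are normal with the same variances in every class, so interleaving the classes gives a monotone structural model.

By (3), the ratio of its density to that of (1) within each group has the form $\Theta/E\Theta$, where $|\Theta-1|\le2q/(1-q)$. Its chi-square divergence from (1) is therefore at most $\chi^2=4q^2/(1-3q)^2$. For $N$ observations the total variation distance is at most $\frac12\{(1+\chi^2)^N-1\}^{1/2}$, and this bounds the excess of power over level. ∎
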